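# On Random Term-Document Matrices: The Smallest Singular Value and the Low-Rank-Plus-Shift Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block-wise partial SVD methods of Zha and Zhang rest on the observation that the singular values of a term-document matrix level off at a positive height. We determine the smallest singular value for a general random corpus of $n$ documents, each with at most $L$ independently drawn words. The vocabulary and its frequency profile are arbitrary. We assume that $\log\log n\ll L\le n^{o(1)}$, and that no document is expected to use a word more than $L^{O(1)}$ times as often as the average document. With high probability, the squared smallest singular value is then within $o(L)$ of the value of an explicit concave program in the observed counts. Under Zipf's law this yields the low-rank-plus-shift structure, with rank $o(n)$, provided that $L\gg\log n$, the usage ratios are bounded, and the documents have equal expected numbers of rare words. For documents of equal length over $yn$ equally likely words, $y>1$, the Bai–Yin law has a sharp threshold at $L$ of order $\sqrt{\log n}$, and we find the limit on both sides of it.

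## 1. Introduction

Latent Semantic Indexing (LSI) replaces a large sparse term-document matrix $A\in\mathbb R^{m\times n}$ by a partial SVD. Zha and Zhang [21] showed how to assemble this partial SVD from those of column blocks when

$$A^TA\approx X+\sigma^2I,\qquad X\text{ positive semi-definite of low rank},\quad\sigma>0. \tag{1.1}$$

Their evidence for (1.1) was a noise model and the spectra of several text collections, which flatten out well above zero (see also [2]). Since $X$ is semi-definite, $\sigma^2$ must be close to $\sigma_n(A)^2=\lambda_{\min}(A^TA)$. Why should a matrix of word counts have such a floor, and what sets its height? The classical answer for dense matrices is due to Bai and Yin [3].

**Theorem 1.1.** *Let $Z\in\mathbb R^{m\times n}$ have independent entries from a fixed distribution with mean zero, variance one and finite fourth moment. If $m/n\to y>1$, then $\sigma_n(Z)^2/m\to(1-y^{-1/2})^2$ in probability.*

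A term-document matrix is far from this setting. It is very sparse, its mean carries the topics, its column sums are prescribed, and its row sums range over many orders of magnitude.

Sparse matrices with independent entries are treated in [9, 10, 11]. There a column needs at least about $\log n$ nonzeros on average, since otherwise some column vanishes. Random matrices whose row and column sums are both constant are treated in [7]. The universality theorems of [6] allow general variance profiles, but lose powers of $\log n$. For Erdős–Rényi graphs, extreme eigenvalues caused by exceptional vertices were located in [1, 19]. Probabilistic analyses of LSI, beginning with [15], concern the leading singular vectors.

We prove, for the model and assumptions of Section 2, that with high probability

$$\sigma_n(A)^2=\sup_{x>0}\ \min_j\left(\sum_w\frac{a_{wj}}{1+\sum_i a_{wi}/x_i}-x_j\right)+o(L). \tag{1.2}$$

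Variational expressions of this kind describe spectral edges in free probability [13, 16], with variances in place of the $a_{wj}$. In (1.2) the *observed counts* play that role. One formula therefore covers both the edge of the bulk and the singular values pulled below it by exceptional documents, and it holds far below logarithmic sparsity.

The model is described in Section 2. Section 3 states the main theorem and examines the program in (1.2), and Section 4 proves the theorem. In Section 5 we derive (1.1) from Zipf's law, under the further assumptions listed in the abstract. Section 6 finds the threshold for short documents, and Section 7 discusses what remains open.

## 2. Term-Document Matrices

Document $j$ consists of $L_j$ *tokens*, where $1\le L_j\le L$. A token $e$ belongs to document $j(e)$, and its word $w(e)$ is drawn from a distribution $p_{j(e)}$ on $\{1,\dots,m\}$. All tokens are independent. The entry $a_{wj}$ counts the tokens of document $j$ with word $w$. Put

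$$\bar A=\mathbb EA,\qquad f_w=\sum_ja_{wj},\qquad d_w=\mathbb Ef_w .$$

All parameters may depend on $n$. We assume throughout that, as $n\to\infty$,

$$\frac{L}{\log\log n}\to\infty,\qquad L=n^{o(1)},\qquad \bar a_{wj}\le\frac{\kappa d_w}{n}\quad\text{with }1\le\kappa\le L^{O(1)}. \tag{2.1}$$

Nothing further is assumed about $m$, the $d_w$, or the rank of $\bar A$. In the topic models of [12, 15] with documents of equal length, the last condition holds if every topic has a share of at least $1/\kappa$ of the corpus.

We write *whp* for "with probability tending to one". A random quantity is $o(L)$ if, for every fixed $\epsilon>0$, it is at most $\epsilon L$ in absolute value whp. In the proofs $\epsilon\in(0,1/10)$ is fixed, and constants may depend on it. Vector inequalities are entrywise.

Besides the scalar inequalities of Chernoff, Hoeffding, Bernstein and McDiarmid, we use two published results.

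- If $Y_j$ are independent positive semi-definite $N\times N$ matrices with $\|Y_j\|\le\rho$ and $\sum\mathbb EY_j\succeq I$, then $\lambda_{\min}(\sum Y_j)>1/2$ except with probability $Ne^{-1/(8\rho)}$ [20].
- The empirical distribution function of $k$ independent, identically distributed samples is uniformly within $t$ of the true one, except with probability $2e^{-2kt^2}$ [14].

**Lemma 2.1.** *Let $t\ge\log^2n$. Whp, $f_w\le6t$ for all words with $d_w\le t$, and $f_w\ge d_w/2$ for all other words.*

*Proof.* We have

$$\mathbb P(f_w\ge k)\le d_w^k/k!,\qquad \sum_wd_w\le nL. \tag{2.2}$$

So the first claim fails with probability at most $nL(e/6)^{6t}$. The second concerns at most $nL$ words and follows from Chernoff's bound. □

Put $\Delta=L^4\log^2n$, and call $w$ *moderate* if $d_w\le\Delta$. The number of *repeats* in a set $U$ of documents is

$$\mathrm{rep}(U)=\sum_{w\text{ moderate}}\Big(\sum_{j\in U}a_{wj}-1\Big)_+ .$$

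Call $U$ *small* if $|U|\le n(\kappa\Delta)^{-5/\epsilon}$. By (2.1), the factor $(\kappa\Delta)^{-5/\epsilon}$ is both $n^{-o(1)}$ and $e^{-o(L)}$.

**Lemma 2.2.** *Whp, $\mathrm{rep}(U)\le(1+\epsilon)|U|$ for every small $U$. In particular, $a_{wj}\le2$ for moderate $w$.*

*Proof.* Let $|U|=s$ and reveal its tokens in turn. Each repeats an earlier moderate word with conditional probability at most $sL\kappa\Delta/n$. Thus $r\ge s$ repeats have probability at most $(eL^2\kappa\Delta s/n)^r$. A union bound over $U$ gives failure probability at most

$$\sum_s\Big[\frac{en}{s}\Big(\frac{eL^2\kappa\Delta s}{n}\Big)^{1+\epsilon}\Big]^s\le\sum_{s\ge1}(\kappa\Delta)^{-s}=o(1).\qquad\square$$

## 3. A Variational Problem

For a nonnegative $m\times n$ matrix $B$ and a positive vector $x\in\mathbb R^n$, define

$$\ell_w(B,x)=\sum_i\frac{b_{wi}}{x_i},\qquad g_w(B,x)=\frac1{1+\ell_w(B,x)},\qquad F_B(x)_j=\sum_wb_{wj}\,g_w(B,x),$$

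$$\Lambda(B)=\sup_{x>0}\min_j\big(F_B(x)_j-x_j\big).$$

Each $g_w$ is a multiple of a weighted harmonic mean, so $F_B$ is increasing and concave. Evaluating it takes time proportional to the number of nonzeros of $B$. Our main result is the following.

**Theorem 3.1.** *Under (2.1),*

$$\sigma_n(A)^2=\Lambda(A)+o(L).$$

*If moreover $L/\log n\to\infty$, then also $\sigma_n(A)^2=\Lambda(\bar A)+o(L)$.*

**Example.** Let all documents have length $L$ and the same distribution $p$. By symmetry and concavity we may take $x$ constant, so

$$\Lambda(\bar A)=\sup_{x>0}\Big(L\sum_wp(w)\frac{x}{x+d_w}-x\Big).$$

The sum is a document length in which each word has an inverse-frequency weight. For $yn$ equally likely words with $y>1$, the supremum is $L(1-y^{-1/2})^2$, as in Theorem 1.1.

If the column sums of $B$ are at most $L$, then $0\le\Lambda(B)\le L$, and there is an $x$ with

$$x\in[\epsilon L,L]^n,\qquad F_B(x)-x\ge\Lambda(B)-2\epsilon L. \tag{3.1}$$

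Indeed, if $\Lambda(B)\le\epsilon L$, take every $x_j=\epsilon L$. Otherwise take a nearly optimal $x$, which necessarily satisfies $x\le L$, and raise its small entries to $\epsilon L$.

We next compare the observed program with the expected one.

**Lemma 3.2.** $\Lambda(A)\le\Lambda(\bar A)+o(L)$.

*Proof.* Put $z=\Lambda(\bar A)+4\epsilon L$ and $h=\lceil1/\epsilon\rceil$. Starting from $x^0=\bar x^0=(L,\dots,L)$, define

$$x^{t+1}=\max\{\epsilon L,F_A(x^t)-z\},\qquad \bar x^{t+1}=\max\{\epsilon L,F_{\bar A}(\bar x^t)-z\}.$$

1) There are $t<h$ and $j$ with $F_{\bar A}(\bar x^t)_j<z-\epsilon L$. Otherwise $F_{\bar A}(\bar x^t)\ge\bar x^{t+1}+z-2\epsilon L$ for all $t<h$. By concavity, the average of $\bar x^0,\dots,\bar x^{h-1}$ would then give $\Lambda(\bar A)\ge z-3\epsilon L$, which is false.

On the other hand, suppose $\Lambda(A)>z$, and take $x>0$ with $F_A(x)-x\ge z$. By induction $x^t\ge x$, and so $F_A(x^t)_j\ge z$. It therefore suffices to show, for each fixed $t$, that

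$$\max_j\mathbb E\,\big|F_A(x^t)_j-F_{\bar A}(\bar x^t)_j\big|=o(L). \tag{3.2}$$

2) On $[\epsilon L,L]^n$, the row sums of the Jacobian of $F_A$ are at most $\sum_wa_{wj}g_w^2\ell_w/(\epsilon L)\le1/\epsilon$. Also $a_{wj}g_w\le L$, so inserting or removing one token changes each entry of $F_A(x)$ by at most $1+1/\epsilon$. Hence changing one token changes each entry of $x^t$ by $O(1)$.

3) We prove (3.2) by induction. The previous case gives $\max_i\mathbb E|x_i^t-\bar x_i^t|=o(L)$, which is trivial for $t=0$. By Part 2), this bound survives conditioning on the words of any two tokens. Condition on $w(e)=w$. Summing over the tokens that may fall on $w$ gives

$$\mathbb E|\ell_w(A,x^t)-\ell_w(A,\bar x^t)|\le O(1/L)+o(d_w/L).$$

A variance bound gives

$$\mathbb E|\ell_w(A,\bar x^t)-\ell_w(\bar A,\bar x^t)|=O\big((1+\sqrt{d_w})/L\big).$$

Dividing by $1+\ell_w(\bar A,\bar x^t)\ge1+d_w/L$, we get $\mathbb E|g_w(A,x^t)-g_w(\bar A,\bar x^t)|=o(1)$, uniformly in $e$ and $w$. So $F_A(x^t)_j$ is within $o(L)$ in mean of $\sum_{j(e)=j}g_{w(e)}(\bar A,\bar x^t)$. This sum has mean $F_{\bar A}(\bar x^t)_j$ and variance at most $L$. □

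## 4. The Smallest Singular Value

The proof of Theorem 3.1 rests on three lemmas. The first bounds $A$ from below outside a tiny set of documents, the second does so on every small set, and the third gives the upper bound. In this section $K=2/\epsilon^2$, and $B$ consists of the rows of $A$ with $f_w\le KL$.

The first lemma adapts the barrier method of [5, 18], with occasional small shifts as in [8]. Here each diagonal entry of the inverse is controlled separately, and documents that violate their bound are discarded.

**Lemma 4.1.** *There are $c>0$ and a random set $T$ of documents with $\mathbb E|T|\le3ne^{-cL}$ such that, whp,*

$$\|Bv\|^2\ge(\Lambda(\bar A)-14\epsilon L)\|v\|^2\quad\text{for all }v\text{ vanishing on }T.$$

*Proof.* We may assume $\Lambda(\bar A)\ge\epsilon L$, so that every $L_j\ge\epsilon L$.

1) *Choice of rows.* Take $x$ as in (3.1) for $\bar A$, and write $\ell_w=\ell_w(\bar A,x)$ and $g_w=g_w(\bar A,x)$. Words with $d_w>L/\epsilon$ contribute at most $\epsilon L$ to $F_{\bar A}(x)_j$. The other words have $p_j(w)\le\bar a_{wj}\le n^{-1+o(1)}$. Keep each of them independently with probability $1-2\epsilon$. By Hoeffding's inequality, some outcome $W$ satisfies, for all $j$,

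$$p_j(W)\le1-\epsilon,\qquad\sum_{w\in W}\bar a_{wj}g_w\ge F_{\bar A}(x)_j-4\epsilon L. \tag{4.1}$$

Fix this $W$.

2) *The process.* Reveal the rows in $W$ one at a time. Just before row $w$, let $N_j$ be the number of unseen tokens in document $j$, and let $\pi_j\ge\epsilon$ be the $p_j$-probability of the unrevealed words. Given the past, the unseen tokens fall on $w$ independently, with probabilities

$$q_e=p_{j(e)}(w)/\pi_{j(e)}\le n^{-1+o(1)}.$$

We maintain a set of *live* documents and a matrix $M$ indexed by them. Initially all documents are live and $M=\operatorname{diag}(x)$. With $R=M^{-1}$ and $\mu=Ln^{-2/3}$, the following will hold before each step, for all live $j$:

$$M\succeq\mu I,\qquad R_{jj}\le(1+\epsilon)/x_j,\qquad|N_j-L_j\pi_j|\le\epsilon L_j\pi_j. \tag{4.2}$$

The last condition says that the conditional mean of $a_{wj}$ lies between $(1-\epsilon)\bar a_{wj}$ and $(1+\epsilon)\bar a_{wj}$.

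Let $a$ be the live part of row $w$, and put $D=(1-7\epsilon)g_w\operatorname{diag}(\bar a_{wj})_{j\text{ live}}$. A step consists of three operations.

- *Update.* Replace $M$ by $M-D+aa^T$ if $f_w\le KL$, and by $M-D$ otherwise.
- *Removal.* Move to $T$ each document violating the second or third condition of (4.2), and delete its row and column of $M$.
- *Shift.* If now $\lambda_{\min}(M)<\mu$, add $\mu I$ to $M$.

Since $\|D\|=o(\mu)$, the matrix stays positive definite. Removals and shifts do not increase the surviving diagonal entries of $R$. Hence (4.2) is restored.

3) *One update.* Condition on the past, and put $G=(M-D)^{-1}$. Then $G\preceq(1+o(1))R$, so $G_{ii}\le(1+2\epsilon)/x_i$ and $\|G\|\le2/\mu$. Moreover,

$$G-R=GDG-GDRDG\preceq GDG.$$

Fix a live $j$, and let $r$ be column $j$ of $G$. Its entries are at most $2/(\epsilon L)$ in absolute value. Put $\tau=n^{-1/20}$. Call a token *selected* if it is in a live document and falls on $w$. Let $\mathcal G$ be the event that

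- (a) $f_w\le KL$;
- (b) the sum of $G_{j(e)j(e)}$ over selected tokens is at most $(1+4\epsilon)\ell_w+\epsilon$;
- (c) $|G_{j(e)j(e')}|\le\tau$ for all distinct selected tokens $e,e'$;
- (d) at most one selected token has $|r_{j(e)}|>\tau$.

Condition further on one given token being selected. Apart from that token, $f_w$ has mean at most $L/\epsilon^2$. The sum in (b) has mean at most $(1+4\epsilon)\ell_w=O(1)$ and terms of size $O(1/L)$. By Bernstein's inequality, (a) and (b) fail with probability at most $e^{-c'L}$.

Since $(G^2)_{ii}\le\|G\|G_{ii}$, each row of $G$ has at most $n^{23/30+o(1)}$ entries exceeding $\tau$ in absolute value. Hence (c) and (d) fail with probability at most $n^{-7/30+o(1)}$. By Cauchy–Schwarz and (2.1),

$$\mathbb E[f_w1_{\mathcal G^c}\mid e\text{ selected}]=o(1).$$

Put $V=\sum_eq_er_{j(e)}^2$, summed over the unseen live tokens. From $(a^Tr)^2\le f_w\sum_{e\text{ selected}}r_{j(e)}^2$ we obtain $\mathbb E[(a^Tr)^21_{\mathcal G^c}]\le o(1)V$. Also

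$$\mathbb E(a^Tr)^2\ge\operatorname{Var}(a^Tr)\ge(1-o(1))V,\qquad V\ge(1-\epsilon)\sum_i\bar a_{wi}r_i^2 .$$

Define $Y=g_w(a^Tr)^21_{\mathcal G}/(1+4\epsilon)$. These estimates give

$$(1-\epsilon)\,\mathbb EY\ge(1-\epsilon)(1-6\epsilon)g_w\sum_i\bar a_{wi}r_i^2\ge r^TDr. \tag{4.3}$$

On $\mathcal G$ we have $1+a^TGa\le(1+4\epsilon)/g_w$ and $|a^Tr|\le3/(\epsilon L)$. If $R'$ is the inverse after the update, the Sherman–Morrison formula therefore gives

$$R'_{jj}\le R_{jj}+r^TDr-Y,\qquad0\le Y\le9/(\epsilon L)^2.$$

Put $\theta=\epsilon^3L^2/9$. Then $\theta Y\le\epsilon$, so $\mathbb Ee^{-\theta Y}\le1-(1-\epsilon)\theta\,\mathbb EY$. By (4.3),

$$\mathbb ER'_{jj}\le R_{jj},\qquad\mathbb Ee^{\theta R'_{jj}}\le e^{\theta R_{jj}}. \tag{4.4}$$

4) *Removals and shifts.* Record $e^{\theta R_{jj}}$ after each update, and stop when $j$ is removed. By (4.4) this is a nonnegative supermartingale. So $j$ is removed by the second condition of (4.2) with probability at most $e^{-\theta\epsilon/x_j}\le e^{-\epsilon^4L/9}$. By [14], it is removed by the third with probability at most $2e^{-2\epsilon^5L}$. This bounds $\mathbb E|T|$.

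Initially $\operatorname{tr}R\le n/(\epsilon L)$. Updates do not increase its expectation, removals decrease it, and each shift decreases it by at least $1/(2\mu)$. The expected sum of all shifts is therefore at most $2\mu^2n/(\epsilon L)=o(L)$, and whp that sum is at most $\epsilon L$.

The final $M$ is positive definite, and only rows of $B$ have been added. So on the live documents

$$B^TB\succeq\operatorname{diag}\Big((1-7\epsilon)\sum_{w\in W}\bar a_{wj}g_w-x_j-\epsilon L\Big).$$

Now apply (4.1) and (3.1). □

**Lemma 4.2.** *Whp, $\|Bv\|^2\ge(\Lambda(A)-5\epsilon L)\|v\|^2$ for every $v$ supported on a small set $U$.*

*Proof.* By Lemma 2.1, all rows of $B$ are moderate. Consider only the tokens of $U$ that lie in rows of $B$, and let $k_w\ge1$ be their number in a row $w$ that they meet.

We claim that there are weights $\vartheta_e\in[0,1]$ summing to $k_w-1$ in each such row and to at most $1+\epsilon$ in each document. This is a flow problem from rows to documents, with tokens as edges of capacity one. Its cut conditions are

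$$\sum_w\Big(\sum_{j\in U'}b_{wj}-1\Big)_+\le(1+\epsilon)|U'|\qquad(U'\subseteq U),$$

and they hold by Lemma 2.2.

Take $x$ as in (3.1) for $A$. For any token $e_0$ in row $w$, Cauchy–Schwarz gives

$$(Bv)_w^2+\sum_{e\ne e_0}x_{j(e)}v_{j(e)}^2\ \ge\ \frac{v_{j(e_0)}^2}{1+\sum_{e\ne e_0}1/x_{j(e)}}\ \ge\ g_w(A,x)\,v_{j(e_0)}^2,$$

where the sums run over the tokens of that row. Average over $e_0$ with the weights $1-\vartheta_{e_0}$, which sum to one, and add over the rows. We obtain

$$\|Bv\|^2\ge\sum_j\big(F_B(x)_j-(1+\epsilon)(1+x_j)\big)v_j^2.$$

The rows omitted from $B$ contribute at most $L/K\le\epsilon L$ to $F_A(x)_j$. The claim follows from (3.1). □

**Lemma 4.3.** $\sigma_n(A)^2\le\Lambda(A)+o(L)$.

*Proof.* Let $z\le2L$ be a positive multiple of $\epsilon L$. There are boundedly many such $z$, and $\Lambda(A)\le L$. So it suffices to show that, whp,

$$A^TA\succeq(z+\epsilon L)I \tag{4.5}$$

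implies $\Lambda(A)\ge z-o(L)$. Under (4.5), put $R=(A^TA-zI)^{-1}$ and $x_j=1/R_{jj}\ge\epsilon L$. We show that $F_A(x)-x\ge z-o(L)$.

1) *A bound on the term side.* Let $H$ be the set of words with $d_w>L^2\log^2n$. Each column $a_j$ satisfies $\mathbb Ea_ja_j^T\succeq\operatorname{diag}(\mathbb Ea_j)$. Apply the matrix inequality of [20] to the rows in $H$, scaled by $d_w^{-1/2}$. Whp, the Gram matrix of these rows dominates $\frac12\operatorname{diag}(d_w)_{w\in H}$.

By Lemma 2.1, the other rows form a matrix of squared norm at most $6L^3\log^2n$. Splitting a vector into its parts on and off $H$ gives

$$\operatorname{diag}(d)\preceq4AA^T+25L^3\log^2n\cdot I. \tag{4.6}$$

2) *Removing documents.* For a set $J$ of documents, let $A_J$ hold the columns in $J$ and $C$ the other columns. Define

$$Q^J=I-C(C^TC-zI)^{-1}C^T=z(zI-CC^T)^{-1}.$$

The Schur complement formula reads

$$(R_{JJ})^{-1}=A_J^TQ^JA_J-zI. \tag{4.7}$$

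By (4.5), $\|Q^J\|=O(1)$ and $\|Q^JCC^TQ^J\|=O(L)$. Since $\|A_J\|^2\le|J|L^2$, (4.6) yields

$$\|Q^J\|=O(1),\qquad\|Q^J\operatorname{diag}(d)Q^J\|=O(L^3\log^2n+|J|L^2). \tag{4.8}$$

3) *Cross terms.* We use two kinds of sets.

- If $J=\{j\}$, all tokens of $j$ are called *free*.
- If $J$ is the set of documents containing a given moderate word $w$, we condition on which tokens equal $w$, and the other tokens of $J$ are called free. Here $|J|\le6\Delta$ by Lemma 2.1.

In both cases, condition also on the documents outside $J$. This determines $Q=Q^J$, and we need only consider outcomes for which $Q$ is defined, satisfies (4.8), and $|J|\le6\Delta$. There are $n^{o(1)}$ free tokens. They are independent, and each equals $w'$ with probability at most $2\kappa d_{w'}/n$.

Reveal them in turn. Call $e$ *bad* if, for some earlier free $e'$, the $(w(e),w(e'))$ entry of $Q$ or of $Q^2$ exceeds $n^{-1/4}$ in absolute value. By (4.8) and Markov's inequality, each token is bad with conditional probability at most $n^{-1/2+o(1)}$. So there are at most four bad tokens, except with probability $n^{-2}$. A word occurs with probability at most $d_w$, and $\sum d_w\le nL$. Hence whp this holds for all our sets $J$ at once.

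For $v\in\mathbb R^J$, let $y\in\mathbb R^m$ be the vector to which each free token $e$ contributes $v_{j(e)}$ in coordinate $w(e)$. Split it as $y_{\rm good}+y_{\rm bad}$. The cross terms between good tokens are negligible for both $Q$ and $Q^2$. In particular $\|Qy_{\rm good}\|=O(\sqrt L)\|v\|$, while $\|y_{\rm bad}\|\le4\|v\|$. It follows that

$$y^TQy=\sum_{i\in J}s_iv_i^2+O(\sqrt L)\|v\|^2,\qquad s_i=\sum_{e\text{ free},\ j(e)=i}Q_{w(e)w(e)}. \tag{4.9}$$

4) *Words.* We claim that, uniformly over the words that occur,

$$Q^\emptyset_{ww}\le g_w(A,x)+o(1). \tag{4.10}$$

If $d_w>\Delta$, then (4.8) gives $(Q^\emptyset_{ww})^2=O(1/L)$, which suffices.

If $w$ is moderate, let $J$ be its set of documents and $b$ its row restricted to $J$. Row $w$ of $C$ is zero, so $Q^J$ fixes the $w$th coordinate vector. By (4.7) and (4.9),

$$(R_{JJ})^{-1}=S+bb^T+O(\sqrt L),\qquad S=\operatorname{diag}(s_i-z),$$

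with the error measured in the spectral norm. Since $b_i\le2$, (4.5) forces $S\succeq(\epsilon L/2)I$. The error therefore lies between $-o(1)S$ and $o(1)S$.

The lower bound gives $x_i\ge(1-o(1))S_{ii}$. The upper bound gives

$$Q^\emptyset_{ww}=1-b^TR_{JJ}b\le\Big(1+(1-o(1))\sum_i b_i^2/S_{ii}\Big)^{-1}.$$

As $b_i^2\ge b_i$, (4.10) follows.

5) *Documents.* Take $J=\{j\}$ and $Q=Q^J$. By (4.7) and (4.9), $x_j+z=s_j+O(\sqrt L)$. Also $Q=Q^\emptyset+Qa_ja_j^TQ/x_j$. For a good token $e$ we have $(Qa_j)_{w(e)}=O(1)$, so (4.10) gives $Q_{w(e)w(e)}\le g_{w(e)}(A,x)+o(1)$. The bad tokens contribute $O(1)$ to $s_j$. Therefore $x_j+z\le F_A(x)_j+o(L)$ for every $j$. □

*Proof of Theorem 3.1.* The upper bound is Lemma 4.3. For the lower bound we join Lemmas 4.1 and 4.2 by the IMS localization formula (see [17]).

Call two documents adjacent if they share a row of $B$. Degrees are at most $KL^2$. Let $h=\lceil L^{2/3}\rceil$, and let $U$ be the set of documents at distance less than $h$ from $T$. Whp $|T|\le ne^{-cL/2}$, so $|U|\le|T|(1+KL^2)^h\le ne^{-cL/3}$. Thus $U$ is small.

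Given $v$, put

$$\phi_j=\frac\pi2\min\{\operatorname{dist}(j,T)/h,\,1\},\qquad v'_j=v_j\cos\phi_j,\qquad v''_j=v_j\sin\phi_j.$$

Then $v'$ is supported on $U$, $v''$ vanishes on $T$, and $\|v'\|^2+\|v''\|^2=\|v\|^2$. Moreover,

$$\|Bv\|^2-\|Bv'\|^2-\|Bv''\|^2=\sum_{i,j}(B^TB)_{ij}\big(1-\cos(\phi_i-\phi_j)\big)v_iv_j.$$

The row sums of $B^TB$ are at most $KL^2$, so the right side is $O(L^2/h^2)\|v\|^2=o(L)\|v\|^2$. Hence, whp,

$$\sigma_n(A)^2\ge\min\{\Lambda(A),\Lambda(\bar A)\}-15\epsilon L.$$

Lemma 3.2 now gives the first assertion.

If $L/\log n\to\infty$, then $T$ is empty whp. Lemma 4.1 then gives $\sigma_n(A)^2\ge\Lambda(\bar A)-14\epsilon L$, and Lemmas 4.3 and 3.2 give the matching upper bound. □

## 5. The Low-Rank-Plus-Shift Structure

Number the words by decreasing $d_w$. We say that the corpus obeys *Zipf's law* if, for fixed positive $c_1$ and $c_2$,

$$d_w\le\frac{c_2nL}{w\log n}\quad\text{for all }w,\qquad d_w\ge\frac{c_1nL}{w\log n}\quad\text{for }w\le n.$$

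Let $r_j$ be the number of tokens of document $j$ outside the first $n$ words. We call these tokens *rare*.

**Theorem 5.1.** *Assume (2.1) and Zipf's law, with $\kappa$ bounded and $L/\log n$ bounded away from zero. Then*

$$\sigma_n(A)^2=\min_jr_j+o(L),$$

*and whp $A^TA=X+\operatorname{diag}(r_1,\dots,r_n)+E$ with $\operatorname{rank}X=o(n)$ and $\|E\|=o(L)$.*

*Suppose in addition that $L/\log n\to\infty$ and $\mathbb Er_j=\rho L+o(L)$ uniformly in $j$, for a constant $\rho>0$. Then whp*

$$A^TA=X+\rho L\,I+E,\qquad X\succeq0,\quad\operatorname{rank}X=o(n),\quad\|E\|=o(L).$$

*Proof.* Put $n'=n/\sqrt{\log n}$. Three facts hold whp.

- Every word $w>n'$ has $f_w=o(L)$. Use (2.2) with $d_w=O(L/\sqrt{\log n})$ and $k=\lceil\epsilon L\rceil$.
- Every word $w\le n/\log^2n$ has $f_w\ge\frac12c_1L\log n$, by Chernoff's bound.
- Every document has $o(L)$ tokens with $n/\log^2n<w\le n$. Their expected number is $O(L\log\log n/\log n)$, and the tail bound in (2.2) applies to this count as well.

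The last two facts give $F_A(x)_j\le r_j+o(L)$ for all $x\le L$. The first gives $F_A(x)_j\ge r_j-o(L)$ when every $x_i=\epsilon L$. Thus $\Lambda(A)=\min_jr_j+o(L)$, and Theorem 3.1 applies.

The rows $w\le n'$ contribute rank $o(n)$ to $A^TA$. Let $C$ consist of the other rows. By Lemma 2.2 and the third fact, $C^TC$ has diagonal entries $r_j+o(L)$ and bounded off-diagonal entries. The off-diagonal entries are nonnegative and sum to at most $nL\max_{w>n'}f_w=o(nL^2)$. So the off-diagonal part has squared Frobenius norm $o(nL^2)$, and all but $o(n)$ of its eigenvalues are $o(L)$. This gives the first decomposition.

Under the additional assumptions, Hoeffding's inequality gives $r_j=\rho L+o(L)$ for all $j$. Then all but $o(n)$ eigenvalues of $A^TA-\rho LI$ are $o(L)$. By the first assertion, none lies below $-o(L)$. Take for $X$ the spectral part belonging to the remaining positive eigenvalues. □

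**Example.** Let all documents have length $L\gg\log n$, and let $p(w)$ be proportional to $1/w$ on $n^\beta$ words, with $\beta>1$. The shift in (1.1) is then $\sigma^2=(1-1/\beta)L$.

**Remark.** That many weak coordinates can act as a multiple of the identity is familiar from regression with sub-Gaussian features [4]. For word counts, the delicate point is that no singular value falls below the shift. This is the semi-definiteness of $X$ on which [21] relies.

## 6. Short Documents

For short documents $\Lambda(A)$ can lie well below $\Lambda(\bar A)$. We compute it when all words are equally likely. Put $\psi(t)=t\log t-t+1$.

**Theorem 6.1.** *Assume (2.1). Let each document have $L$ tokens drawn uniformly from $m$ words, where $m/n\to y\in(1,\infty)$ and $L^2/\log n\to b\in[0,\infty]$. Let $t_b\ge1$ solve $b\,\psi(t_b)=y$, with $t_0=\infty$ and $t_\infty=1$. Then, in probability,*

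$$\frac{\sigma_n(A)^2}{L}\to\max_{u\ge0}\ \min\Big\{\frac u{u+1}-\frac uy,\ \frac u{u+t_b}\Big\}. \tag{6.1}$$

*The limit is positive if and only if $b>0$. It equals the Bai–Yin value $(1-y^{-1/2})^2$ if and only if*

$$b\ \ge\ y\Big/\psi\Big(\frac{2\sqrt y-1}{\sqrt y-1}\Big).$$

*Proof.* Put $d=nL/m$. We establish three facts that hold whp, and then evaluate $\Lambda(A)$.

1) *If $b>0$ and $t>t_b$, the distinct words of every document have total count at most $(t+o(1))Ld$.* Given the document, the other tokens on its words form a binomial variable of mean at most $Ld$. This exceeds $tLd$ with probability at most $e^{-Ld\psi(t)}=o(1/n)$.

2) *If $b<\infty$ and $1<t<t_b$, some document uses only words with $f_w\ge td$.* Reveal all but $\lfloor n/L\rfloor$ documents. A given word has reached count $td$ with probability $\varphi=e^{-(1+o(1))d\psi(t)}=n^{-o(1)}$. By McDiarmid's inequality, at least $m\varphi/2$ words have done so whp. Each remaining document independently uses only these words with probability at least $(\varphi/2)^L\ge n^{-1+c}$.

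3) Call a word *abnormal* if $|f_w-d|>\epsilon d$. Call a document *irregular* if more than $\epsilon L$ of its tokens are on abnormal words. Call a token of document $j$ *tainted* if its word occurs in an irregular document other than $j$. *If $b>0$, every document has $O(1)$ tainted tokens.*

To see this, fix $j$ and $s$ other documents, and reveal their tokens. All $s$ share a word with $j$ with probability at most $(L^2/m)^s$. Let $\Omega$ be the set of words of these $s$ documents. By Lemma 2.2 they have at most $2s$ repeats. If all are irregular, then

$$\sum_{w\in\Omega}|f_w-d|\ge\epsilon^2sLd/2.$$

The revealed tokens affect this sum by only $O(sL)$. For each of the at most $2^{sL}$ choices of signs, Bernstein's inequality bounds the probability of such a deviation by $e^{-csLd}$, with $c$ independent of $s$. The union bound

$$n^{s+1}(L^2/m)^s\,2^{sL}e^{-csLd}$$

tends to zero for a large constant $s$. So every document shares words with fewer than $s$ irregular ones. By Lemma 2.2 it has at most $4s$ tainted tokens.

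4) *Lower bound for $b>0$.* Fix $u>0$ and $t>t_b$. Put $x_i=ud$ for regular documents and $x_i=\epsilon L$ for irregular ones. An untainted token on word $w$ has

$$g_w(A,x)\ge\frac u{u+f_w/d}-o(1).$$

For regular $j$ this gives $F_A(x)_j-x_j\ge L\big(\frac u{u+1}-\frac uy-O(\epsilon)\big)$. For irregular $j$, Jensen's inequality and Part 1) give $F_A(x)_j-x_j\ge L\big(\frac u{u+t}-\epsilon-o(1)\big)$. Here and in Part 5), the constant in $O(\epsilon)$ is absolute.

5) *Upper bound.* Suppose $F_A(x)-x\ge zL$ with $z>0$, so that $x\le L$. If $b=0$, Part 2) gives $z\le y/(y+t)+o(1)$ for every fixed $t>1$.

If $b>0$, regular documents exist whp. Let $ud$ be the largest $x_i$ among them. An untainted token on word $w$ has $\ell_w(A,x)\ge(f_w-2)/(ud)$. At the regular document attaining the maximum, this gives

$$z\le\frac u{u+1}-\frac uy+O(\epsilon).$$

For $b<\infty$, the document from Part 2) gives $z\le u/(u+t)+o(1)$ for any fixed $t\in(1,t_b)$. For $b=\infty$ the second term in (6.1) is redundant. Letting $\epsilon\to0$ and $t\to t_b$, and applying Theorem 3.1, proves (6.1).

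The first term in (6.1) is positive for $0<u<y-1$, which gives the positivity criterion. Its unique maximum, $(1-y^{-1/2})^2$, is attained at $u=\sqrt y-1$. The second term is at least as large there exactly when $t_b\le(2\sqrt y-1)/(\sqrt y-1)$. □

**Remark.** For $m=4n$ the threshold is $L\approx1.76\sqrt{\log n}$. A matrix with independent entries and the same density has zero columns whp. With lengths fixed, the obstruction is instead a document all of whose words happen to be overused elsewhere.

## 7. Concluding Remarks

Under (2.1), the squared smallest singular value of a random term-document matrix is given to within $o(L)$ by a concave program in its counts. Under the hypotheses of Theorem 5.1, the structure observed by Zha and Zhang follows from Zipf's law, and the shift is the number of rare tokens in a document.

The results are asymptotic, and they do not resolve a floor that is itself $o(L)$. The rank in Theorem 5.1 is $o(n)$ rather than bounded, and we have not established the separate gap hypothesis of the perturbation theorem in [21]. Weighted counts and dependence between the tokens of a document also remain to be treated.
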